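\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Depth of Reward-Independent Backward Schemes\\ for Multiple Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many regression stages backward induction needs in order to stop $N$ interacting diffusions with accuracy $\e$. The data are Lipschitz in the mean-field scaling and $1/2$-Hölder in time, and regressions are exact. Each stage advances by at most one Euler step and compares at most $B$ candidate moves, listed independently of the rewards. We prove that the optimal worst-case number of stages is of order $\e^{-2}+N\log(1/\e)/\log B$, uniformly in $N$ and $B$. As $\e\to0$, the second term has the exact constant $2$ whenever it dominates. The lower bound already holds for independent Brownian motions and a terminal reward. By comparison, the one-stop-per-date algorithm of Laurière and Talbi needs order $N\e^{-2}$ stages, and the best scheme with one stage per date needs order $\e^{-2}(1+N/\log B)$. We also give lower bounds for adaptive black-box search when the regressions have finite precision.
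\end{abstract}

\section{Introduction}

\noindent\textbf{Multiple Optimal Stopping.} A controller observes $N$ processes and chooses a stopping time for each of them, so as to maximize a joint reward. Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} reduced this problem to nested single stopping problems. For symmetric rewards, large populations can be treated through a mean-field limit, see \cite{TTZ,MZL,CJS}. Without symmetry, the numerical difficulty is that any of $2^N$ subsets may be stopped at each date. Neural network methods were proposed by Han and Li \cite{HL}, building on \cite{BCJ}, and by Laurière and Talbi \cite{LT}.

\medskip
\noindent\textbf{Backward Induction with Few Candidates.} The algorithms of \cite{LT} alternate a regression and a maximization. The exhaustive one, E-DBMS, compares $2^N$ candidates per date. The partial one, P-DBMS, stops at most one component per date and compares only $N+1$. For data that are Lipschitz in space and $\beta$-Hölder in time, \cite[Propositions 4.3 and 4.6]{LT} bound the discretization error of both by $C_{T,N}h^{\beta\wedge1/2}$, where $h$ is the time step. The dependence of the P-DBMS constant on $N$ is not specified. It governs the number of successive regressions, which we call the \emph{depth}. The depth matters because the regressions must be run one after another, and because the constant in the proof of the learning bound \cite[Theorem 3.3]{LT} is exponential in it.

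\medskip
\noindent\textbf{The Depth Question.} We ask for the smallest depth that gives accuracy $\e$ with $B$ candidates per stage. Exchanging actions for stages is a known device, see Bertsekas \cite{Ber} and Majeed and Hutter \cite{MH}. Applied to $2^N$ actions and $p$ dates, it gives order $p(1+N/\log B)$ stages. The recursion of \cite{KQR}, suitably ordered, gives $p+N$ stages for $B=N+1$. The classical lower bounds for optimization and dynamic programming \cite{NY,CT} count evaluations of the data, whereas a regression stage produces an entire function. We know of no earlier lower bound on the depth for multiple stopping.

\medskip
\noindent\textbf{Contributions.} We work in the diffusion model of \cite{LT}, with Lipschitz constants normalized as in Assumption~\ref{ass}, and we put $\gamma:=\beta\wedge1/2$. Errors are worst-case over the rewards. In the first three results, regressions are exact, each stage advances by at most one Euler step, and the candidates do not depend on the rewards.
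\begin{itemize}
\item \textbf{Exact Algorithms:} The value computed by E-DBMS on $p$ dates can be computed exactly with $B$ candidates and at most $p+N\log(p+1)/\log B$ stages (Proposition~\ref{prop:exact}).
\item \textbf{Sharp Lower Bound:} The optimal depth is of order $\e^{-1/\gamma}+N\log(1/\e)/\log B$. As $\e\to0$, the second term has the exact constant $1/\gamma$ whenever it dominates (Theorem~\ref{thm:main}). For $\beta\ge1/2$, the hard example is a terminal reward on randomly composed baskets of independent Brownian motions.
\item \textbf{Cost of One Stage per Date:} P-DBMS needs order $N\e^{-1/\gamma}$ stages, and the best scheme with one stage per date needs order $\e^{-1/\gamma}(1+N/\log B)$ (Theorem~\ref{thm:sync}).
\item \textbf{Adaptive Search:} For black-box search rules and regressions of precision $\eta$, we prove two analogous lower bounds with $\log(2B/\eta)$ in place of $\log B$ (Theorem~\ref{thm:adaptive}). The general one has constant $1$ instead of $1/\gamma$. The one for one stage per date requires $\beta\le1/2$ and has the power $\e^{-2}$.
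\end{itemize}
For $B=N+1$ and $\beta\ge1/2$, the depth $N\e^{-2}$ of P-DBMS can thus be lowered to order $\e^{-2}+N\log(1/\e)/\log(N+1)$, and no further within this class. We make no claim about the network size or the number of samples needed within a stage.

Section~\ref{sec:setting} introduces backward schemes, and Section~\ref{sec:main} determines their optimal depth. Section~\ref{sec:appl} treats schemes with one stage per date and adaptive search. Two lemmas are proved in Appendix~\ref{app}.

\medskip
\noindent\textbf{Notation.} We set $\|x\|^2:=\frac1N\sum_kx_k^2$ for $x\in\R^N$. Logarithms are natural. The constants $C$ and $\e_0$, and the terms $o(1)$ as $\e\to0$, depend only on the numbers $L$ and $\beta$ below. In particular, they are uniform in $N$ and $B$.

\section{The general setting}\label{sec:setting}

\subsection{The stopping problem}

Let $W^0,\dots,W^N$ be independent Brownian motions with filtration $(\cF_t)$. A \emph{stopping vector} $\tau$ is an $N$-tuple of $[0,1]$-valued stopping times. It controls the system
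\[
dX^k_t=\one_{t\le\tau_k}\big(b_k(t,X_t)\,dt+\sigma_k(t,X_t)\,dW^k_t+\sigma_0(t,X_t)\,dW^0_t\big),\qquad X_0=x_0,
\]
and we define
\[
J(\tau):=\E\Big[\frac1N\sum_{k=1}^Nc_k(\tau_k,X_{\tau_k})+g(X_1)\Big],\qquad V_0:=\sup_\tau J(\tau).
\]
We call $(x_0,b,\sigma)$ the dynamics and $(c,g)$ the rewards. We fix $L\ge1$ and $\beta\in(0,1]$, and impose the following throughout.

\begin{assumption}\label{ass}
We have $\|x_0\|\le L$. Each $\phi\in\{b_k,\sigma_k,c_k,\sigma_0,g\}$ satisfies $|\phi(0,0)|\le L$ and
\[
|\phi(t,x)-\phi(s,y)|\le L\big(|t-s|^\beta+\|x-y\|+|x_k-y_k|\big),
\]
where the last term is omitted for $\sigma_0$ and $g$.
\end{assumption}

For fixed $N$, this is \cite[Assumption 4.1]{LT} up to constants. The scaling keeps $V_0$ bounded in $N$, and no symmetry is required. All lower bounds are proved in the \emph{Brownian case}, where $x_0=0$, $b_k=\sigma_0=0$ and $\sigma_k=1$.

Let $h:=1/p$ and $t_n:=nh$. For a grid-valued stopping vector $\tau$, let $J^h(\tau)$ be the criterion with $X$ replaced by its Euler scheme, and let $V_0^h$ be the supremum of $J^h$. An Euler step maps $x$ to $x+F_n(x,G_{n+1})i$. Here $G_{n+1}$ is the Brownian increment, $i\in\{0,1\}^N$ marks the active components, and the product is componentwise. In the Brownian case, $J^h=J$.

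We need a version of the estimates of \cite[Section 4]{LT} that is uniform in $N$. It is proved in the appendix.

\begin{lemma}\label{lem:delay}
Let $h\le\Delta\le1$. Let $\tau,\hat\tau$ be stopping vectors, with $\hat\tau$ grid-valued and $\tau_k\le\hat\tau_k\le\tau_k+\Delta$ for all $k$. Then $|J(\tau)-J^h(\hat\tau)|\le C\Delta^\gamma$. In particular, $|V_0-V_0^h|\le Ch^\gamma$.
\end{lemma}

\subsection{Backward schemes}

A \emph{position} $z=(n,x,i,m)$ consists of a date, a state, the active components and a memory $m$ in some finite set. A \emph{move} from $z$ is a triple $(i',m',a)$ with $i'\le i$, $a\in\{0,1\}$ and $n+a\le p$. It stops the components of $i-i'$ at time $t_n$ and leads to
\[
\big(n+a,\ x+aF_n(x,G_{n+1})i',\ i',\ m'\big).
\]
A \emph{scheme} of depth $D$ and width $B$ specifies $p$, the memory set, and a nonempty list $\mathcal A_s(z)$ of at most $B$ moves for each stage $s<D$ and position $z$. The lists are Borel in $x$. The scheme may depend on the dynamics, but not on the rewards. Every run from $z_0:=(0,x_0,\one,m_0)$ must be at date $p$ after $D$ stages, so that $D\ge p$.

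Starting from $v_D(z):=g(x)+\frac1N\sum_ki_kc_k(1,x)$, the scheme performs one regression and one maximization per stage:
\begin{align}
u_s(n,x,i',m',a)&:=\E\big[v_{s+1}\big(n+a,\,x+aF_n(x,G_{n+1})i',\,i',\,m'\big)\big],\label{eq:reg}\\
v_s(z)&:=\max_{(i',m',a)\in\mathcal A_s(z)}\Big\{\frac1N\sum_k(i_k-i'_k)c_k(t_n,x)+u_s(n,x,i',m',a)\Big\}.\label{eq:max}
\end{align}
It is \emph{$\e$-accurate} if $|v_0(z_0)-V_0|\le\e$ for all rewards. We let $D^*(N,B,\e)$ be the least $D$ such that every dynamics admits an $\e$-accurate scheme of width $B$ and depth at most $D$.

A scheme is \emph{synchronous} if all its moves have $a=1$, so that $D=p$. With exact regressions, E-DBMS and P-DBMS are synchronous schemes of widths $2^N$ and $N+1$.

For a word $w\in\{1,\dots,B\}^D$, let $\tau^w$ be the stopping vector obtained by playing the $w_s$-th move at each stage $s$. Short lists are padded by repetition. The vectors $\tau^w$ do not depend on the rewards.

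\begin{lemma}\label{lem:list}
The number $v_0(z_0)$ is the maximum of $J^h$ over all nonanticipative ways of choosing the moves. In particular, $v_0(z_0)=J^h(\tau^*)$ for a stopping vector $\tau^*$ such that, almost surely,
\[
\tau^*(\omega)\in\big\{\tau^w(\omega):w\in\{1,\dots,B\}^D\big\}.
\]
\end{lemma}
\begin{proof}
The time reached at stage $s$ is a stopping time, so the next Brownian increment is independent of the past. By \eqref{eq:reg}--\eqref{eq:max}, the accumulated reward plus $v_s$ is a supermartingale in $s$. It is a martingale if one always plays the first maximizing move. Integrability follows from linear growth. For each $\omega$, the moves played spell some word $w$, and then $\tau^*(\omega)=\tau^w(\omega)$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The exact algorithms}

There are $2^N$ possible decisions at the first date, but only $(p+1)^N$ sequences of decisions over the whole horizon. We exploit this by source coding. At date $n<p$, give the decision to stop an active component the weight $\frac1{p-n+1}$, and the decision to keep it the weight $\frac{p-n}{p-n+1}$. The product of the weights of one component telescopes to $\frac1{p+1}$, whatever its stopping date. Hence
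\begin{equation}\label{eq:weights}
\text{the product of the weights of all decisions along a run is }(p+1)^{-N}.
\end{equation}

For $B>p+1$, put $\theta:=(p+1)/B$. We group the decisions in the manner of Tunstall's code \cite{Tun}. The memory is a pointer $m\in\{0,\dots,N\}$, initially $0$. At a date $n<p$, the moves are all possible outcomes of the following procedure.
\begin{enumerate}
\item Decide on the active components of index larger than $m$, in increasing order. Halt when none is left, or when the product of the weights of these decisions is at most $\theta$.
\item If none is left, set $a=1$ and $m'=0$. Otherwise, set $a=0$ and let $m'$ be the last index examined.
\end{enumerate}
At date $p$, the only move is to do nothing. This gives Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Coded backward multiple stopping}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Number of dates $p$ and width $B>p+1$.
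\State \textbf{Output:} The value $V_0^h$ and a strategy attaining it.
\State Set $D\gets p+\lfloor N\log(p+1)/\log(1/\theta)\rfloor$ and initialize $v_D$.
\For{$s=D-1,\dots,0$}
\State \textbf{Regression.} Obtain $u_s$ from $v_{s+1}$ by \eqref{eq:reg}.
\State \textbf{Maximization.} Define $v_s$ by \eqref{eq:max}, over the moves described above.
\EndFor
\State \Return $v_0(z_0)$ and the maximizing moves.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:exact}
For all dynamics and rewards, the identity $v_0(z_0)=V_0^h$ is achieved by:\\
{\rm(i)} a scheme without memory, of width $N+1$ and depth $p+N$;\\
{\rm(ii)} Algorithm~\ref{alg}, which has width $B$, for any $B>p+1$;\\
{\rm(iii)} a scheme of width $B$ and depth at most $p+N\log(p+1)/\log B$, for any $B\ge2$.
\end{proposition}
\begin{proof}
In each construction, any decision $i'\le i$ at a given date can be carried out by consecutive moves, of which only the last advances time. Since $x$ is unchanged in between, these moves collect the correct reward. Lemma~\ref{lem:list} then gives $v_0(z_0)=V_0^h$. It remains to bound the width and the number of moves before date $p$, after which runs stay idle.

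(i) As in the recursion of \cite{KQR}, either stop one component without advancing, or advance without stopping. A run has at most $N$ moves of the first kind and $p$ of the second.

(ii) The moves from a position are the leaves of a binary tree, and their weights sum to $1$. Internal nodes have weight above $\theta$, and each decision has weight at least $1/(p+1)$. Each leaf therefore has weight above $1/B$, so there are fewer than $B$ leaves. A move with $a=0$ has weight at most $\theta$. By \eqref{eq:weights}, the number $K$ of such moves in a run satisfies $\theta^K\ge(p+1)^{-N}$. This gives the depth used in Algorithm~\ref{alg}.

(iii) Fix $n$ and $i$. The weights $\mu(i')$ of the complete decisions $i'\le i$ sum to $1$. By Kraft's inequality \cite{CoT}, these decisions admit a prefix code on $B$ letters with lengths $1+\lfloor\log(1/\mu(i'))/\log B\rfloor$. Let each move append one letter to the memory. The move that completes a codeword also executes the decision, advances time and clears the memory. Summing the lengths with \eqref{eq:weights} gives the claim.
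\end{proof}

\begin{remark}
In {\rm(i)}, the date is determined by the stage and by $i$, so the regression has the same inputs as in P-DBMS, plus the bit $a$. Algorithm~\ref{alg} adds two integers. The memory in {\rm(iii)} is a whole word, which is less convenient for learning.
\end{remark}

\subsection{The optimal depth}

We now show that allowing an error $\e$ does not lead to shorter schemes. For terminal rewards, counting terminal states is not enough: describing $X_1$ within $\e$ takes about $N\log(1/\e)$ nats, which is half of what we need. We use a basket payoff whose nearly optimal strategies must stop all members of the basket within a time of order $\e^2$. If the baskets are drawn at random, the stopping vector then reveals a large amount of information about their composition.

The property of the payoff is the following. Its proof is in the appendix.

\begin{lemma}\label{lem:basket}
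Let $d\ge1$ and $\rho:=\inf\{t:|W^1_t+\dots+W^d_t|=\pi/2\}$. For $[0,1]$-valued $(\cF_t)$-stopping times $\tau_1,\dots,\tau_d$, put
\[
\cR:=\E\big|\cos(W^1_{\tau_1}+\dots+W^d_{\tau_d})\big|-e^{-d/2}.
\]
Then $\cR\ge0$, with equality if all $\tau_k$ equal $\rho\wedge1$. Moreover, for all $\theta,\delta\in(0,1)$,
\[
\P\Big(\rho\le\tfrac12,\ \max_k|\tau_k-\rho|>\delta\Big)\le6\theta+\frac{4e^{d/2}\cR}{\theta\sqrt\delta}.
\]
\end{lemma}

We have $\E\rho=\pi^2/(4d)$. Also, $\rho$ has a bounded density, since its law is at most twice that of a one-sided Brownian passage time.

We shall use the following standard consequence of Jensen's inequality. Let $\xi$ be a random parameter with $\E e^{\Sigma(t,\xi)}\le K$ for every fixed $t\in[0,1]^N$. Then, for every fixed set $\mathcal L\subset[0,1]^N$ with at most $B^D$ elements,
\begin{equation}\label{eq:jensen}
\E\max_{t\in\mathcal L}\Sigma(t,\xi)\le\log\sum_{t\in\mathcal L}\E e^{\Sigma(t,\xi)}\le D\log B+\log K.
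\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $N\ge1$, $B\ge2$, $\e\le\e_0$ and $H:=\dfrac{N\log(1/\e)}{\gamma\log B}$. Then
\[
\max\big\{C^{-1}\e^{-1/\gamma},\ (1-o(1))H\big\}\ \le\ D^*(N,B,\e)\ \le\ C\e^{-1/\gamma}+(1+o(1))H .
\]
The lower bound holds in the Brownian case. If $\beta\ge1/2$, it holds even when accuracy is required only for $c=0$ and $|g|\le1$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:delay} and Proposition~\ref{prop:exact}(iii), with $p=\lceil(C/\e)^{1/\gamma}\rceil$. For the lower bound, fix an $\e$-accurate scheme in the Brownian case. For all rewards, the vector $\tau^*$ of Lemma~\ref{lem:list} satisfies $V_0-J(\tau^*)\le\e$.

\smallskip
\emph{Step 1: the case $\beta<1/2$.} Take $g=0$ and $c_k(t,x)=-|t-\xi_k|^\beta$ with $\xi\in[0,1]^N$, so that $V_0=0$. The choice $\xi_k=h/2$ gives $(h/2)^\beta\le\e$, hence $D\ge p\ge\frac12\e^{-1/\beta}$.

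Next put $\Sigma(t,\xi):=-\e^{-1}\sum_k|t_k-\xi_k|^\beta$. For every $\xi$, accuracy gives $\E\max_w\Sigma(\tau^w,\xi)\ge-N$. If $\xi$ is uniform and independent of $W$, then for fixed $t$,
\[
\E e^{\Sigma(t,\xi)}\le\Big(\int_\R e^{-|u|^\beta/\e}du\Big)^N=(C\e^{1/\beta})^N .
\]
Applying \eqref{eq:jensen} conditionally on $W$ yields $D\log B\ge N\big(\beta^{-1}\log(1/\e)-C\big)$, as required. From now on, $\beta\ge1/2$.

\smallskip
\emph{Step 2: the number of dates.} Take $c=0$ and $g(x)=-\frac1N\sum_k|\cos x_k|$, and use Lemma~\ref{lem:basket} with $d=1$. The loss $V_0-J(\tau^*)$ is the average of the quantities $\cR$ of the components, so one component has $\cR\le\e$. Let $\kappa:=\P(\rho\le1/2)>0$, $\theta:=\kappa/18$ and $\sqrt\delta:=12e^{1/2}\e/(\kappa\theta)$. By the lemma, $\rho$ is within $\delta$ of the grid with probability at least $\kappa/3$. This probability is also at most $C(p+1)\delta$. Hence $D\ge p\ge C^{-1}\e^{-2}$.

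If $N<\e^{-2}/\log^2(1/\e)$, this already gives $D\ge H$ for small $\e$. We therefore assume that
\begin{equation}\label{eq:largeN}
N\ge\e^{-2}/\log^2(1/\e).
\end{equation}

\smallskip
\emph{Step 3: random baskets.} Fix $d\ge16$. Below, $\e$ is small enough in terms of $d$ alone; in particular $N\ge d^2$. Let $M:=\lfloor N/d\rfloor\ge N/(2d)$, and label $dM$ of the components by pairs $(r,l)$ with $1\le r\le d$ and $1\le l\le M$.

Let $\xi_1$ be the identity, and let $\xi_2,\dots,\xi_d$ be independent uniform permutations of $\{1,\dots,M\}$, independent of $W$. Basket $j$ consists of the components $(r,\xi_r(j))$, $1\le r\le d$. Take $c=0$ and
\[
g(x):=-\frac1N\sum_{j=1}^M\Big|\cos\Big(\sum_{r=1}^dx_{r,\xi_r(j)}\Big)\Big| .
\]
The baskets are disjoint, so $|g|\le1$ and $|g(x)-g(y)|\le\frac1N\sum_k|x_k-y_k|\le\|x-y\|$.

Given $\xi$, let $\rho_j$ and $\cR_j$ be the quantities of Lemma~\ref{lem:basket} for basket $j$ under $\tau^*$. Then $\frac1N\sum_j\cR_j=V_0-J(\tau^*)\le\e$, so $\frac1M\sum_j\cR_j\le2d\e$. Set
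\[
\theta:=1/d,\qquad\sqrt\delta:=8d^3e^{d/2}\e .
\]
Call basket $j$ \emph{tight} if all its members are stopped within $\delta$ of $\rho_j$. Markov's inequality gives $\P(\rho_j>1/2)\le5/d$. With the lemma, we obtain
\begin{equation}\label{eq:tight}
\E\,\#\{j:\text{ basket $j$ is not tight}\}\le\Big(\frac5d+\frac6d+\frac1d\Big)M=\frac{12M}d .
\end{equation}

\smallskip
\emph{Step 4: the exit times are spread out.} Let $\Lambda:=\sup_{t\in[0,1]}\#\{j:|\rho_j-t|\le3\delta\}$. Each window in this supremum lies in one of the intervals $[(l-3)\delta,(l+4)\delta]$, where $l$ is an integer and $0\le l\le1/\delta$.

Given $\xi$, the $\rho_j$ are i.i.d.\ with bounded density. The number of them in one such interval is binomial with mean at most $C_d\delta M$, where $C_d$ depends only on $d$. Its exponential has expectation at most $e^{2C_d\delta M}$. As in \eqref{eq:jensen}, it follows that $\E\Lambda\le\log(2/\delta)+2C_d\delta M$. By \eqref{eq:largeN}, for small $\e$,
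\begin{equation}\label{eq:spread}
\E\Lambda\le qM/d,\qquad\text{where }q:=\e^2\log^4(1/\e)<1 .
\end{equation}

\smallskip
\emph{Step 5: the vector $\tau^*$ predicts the baskets.} For $t\in[0,1]^N$ and $r\ge2$, let $E_{r,j}(t)$ be the set $\{l:|t_{r,l}-t_{1,j}|\le2\delta\}$ if this set has at most $qM$ elements, and the empty set otherwise. Define
\[
Q(t,\xi):=\sum_{r=2}^d\sum_{j=1}^M\one\{\xi_r(j)\in E_{r,j}(t)\}.
\]
Fix $r\ge2$. Call $j$ \emph{crowded} if more than $qM$ indices $l$ satisfy $|\tau^*_{r,l}-\rho_j|\le3\delta$. At most $M\Lambda$ pairs $(j,l)$ satisfy this inequality, so at most $\Lambda/q$ indices $j$ are crowded.

Suppose that $j$ is tight and not crowded. The set $\{l:|\tau^*_{r,l}-\tau^*_{1,j}|\le2\delta\}$ then contains $\xi_r(j)$. It has at most $qM$ elements, because each of them satisfies $|\tau^*_{r,l}-\rho_j|\le3\delta$. Thus $(r,j)$ contributes $1$ to $Q(\tau^*,\xi)$. By \eqref{eq:tight}, \eqref{eq:spread} and $(d-1)M\ge(1-2/d)N$,
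\begin{equation}\label{eq:score}
\E\max_wQ(\tau^w,\xi)\ge\E\,Q(\tau^*,\xi)\ge(d-1)M\Big(1-\frac{13}d\Big)\ge\Big(1-\frac{15}d\Big)N .
\end{equation}

\smallskip
\emph{Step 6: a fixed vector does not.} Fix $t$ and $r\ge2$. Put $a_{jl}:=1/q$ if $l\in E_{r,j}(t)$, and $a_{jl}:=1$ otherwise. Each row of this matrix has sum at most $2M$. Bounding the sum over permutations by the sum over all maps gives
\[
\E\prod_{j=1}^Ma_{j,\xi_r(j)}\le\frac{(2M)^M}{M!}\le(2e)^M .
\]
Since the permutations are independent, $\E\,q^{-Q(t,\xi)}\le(2e)^N$. We apply \eqref{eq:jensen} conditionally on $W$, with $\Sigma=Q\log(1/q)$, and compare with \eqref{eq:score}:
\[
D\log B\ge N\Big(\Big(1-\frac{15}d\Big)\log\frac1q-2\Big).
\]
Now $\log(1/q)=2\log(1/\e)-4\log\log(1/\e)$. Hence $D\ge(1-16/d)H$ as soon as $\e$ is below a threshold depending only on $d$. As $d$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
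For $B=N+1$ and $\beta\ge1/2$, the theorem gives $D^*\sim2N\log(1/\e)/\log N$ when $N\to\infty$ first and then $\e\to0$. Algorithm~\ref{alg} attains this asymptotic.

Steps 3--6 use only that $\tau^*$ belongs to a reward-independent list of $B^D$ vectors. Under \eqref{eq:largeN}, their conclusion therefore remains valid if a move may follow any prescribed strategy over many dates, or in continuous time.
\end{remark}

\section{Application to synchronous and adaptive schemes}\label{sec:appl}

\subsection{One stage per date}

The optimal depth is the sum of a term for time and a term for the number of components. For synchronous schemes, the two costs multiply.

\begin{theorem}\label{thm:sync}
Under Assumption~\ref{ass}, let $N\ge1$, $B\ge2$ and $\e\le\e_0$.\\
{\rm(i)} There is a synchronous scheme of width $B$ and depth at most $C\e^{-1/\gamma}(1+N/\log B)$ that is $\e$-accurate for every dynamics. In the Brownian case, every $\e$-accurate synchronous scheme of width $B$ has depth at least $C^{-1}\e^{-1/\gamma}(1+N/\log B)$.\\
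{\rm(ii)} With exact regressions, P-DBMS is $\e$-accurate if $p\ge CN\e^{-1/\gamma}$. In the Brownian case, it is $\e$-accurate only if $p\ge C^{-1}N\e^{-1/\gamma}$.
\end{theorem}

\begin{proof}
Split the components into $K:=\lceil N/\lfloor\log_2B\rfloor\rceil$ blocks of size at most $\log_2B$. At date $n$, allow any subset of block $n$ modulo $K$ to be stopped. This scheme has width $B$. Any stopping vector can be made to respect this timetable by delays of at most $(Kh)\wedge1$. By Lemmas~\ref{lem:delay} and~\ref{lem:list}, the error is at most $C(Kh)^\gamma$. For $B=2$, these strategies are also available to P-DBMS. This proves both upper bounds.

For the lower bounds, Steps 1 and 2 of the previous proof give $p\ge C^{-1}\e^{-1/\gamma}$. We may thus assume $N\ge32\log B$ in (i) and $N\ge4$ in (ii).

Let $\xi\in\{-1,1\}^N$. If $\beta\ge1/2$, take $c=0$ and $g(x)=\frac1N\sum_k\xi_k|x_k|$, and let $\lambda^k$ be the local time of $W^k$ at $0$. If $\beta<1/2$, take $g=0$ and $c_k(t,x)=\xi_kt^\beta$, and let $\lambda^k_t:=t^\beta$. In both cases, using Tanaka's formula in the first,
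\[
J(\tau)=\frac1N\sum_k\xi_k\E\lambda^k_{\tau_k},\qquad\E\lambda_t^k\ge\sqrt{2/\pi}\,t^\gamma,\qquad\E\|\lambda_t\|^2=t^{2\gamma}.
\]
Since $\lambda^k$ is nondecreasing, for any integer $1\le K\le p$ and $\Delta:=Kh$ we have
\begin{equation}\label{eq:regret}
\e\ge V_0-J(\tau^*)\ge\frac1N\sum_k\E\big[\one_{\xi_k=1}\lambda^k_\Delta-\xi_k\lambda^k_{\tau^*_k\wedge\Delta}\big].
\end{equation}

(i) Let $\xi$ be uniform and independent of $W$. In a synchronous scheme, $(\tau^w_k\wedge\Delta)_k$ depends only on the first $K$ letters of $w$. Massart's lemma \cite{Mas} states that $\E\max_{y\in\mathcal Y}\xi\cdot y\le\max_{y\in\mathcal Y}|y|\sqrt{2\log\#\mathcal Y}$ for a finite set $\mathcal Y\subset\R^N$, where $|\cdot|$ is the Euclidean norm. Applying it conditionally on $W$ and averaging \eqref{eq:regret} over $\xi$, we get
\[
\e\ge\Delta^\gamma\Big(\frac1{\sqrt{2\pi}}-\sqrt{\frac{2K\log B}N}\Big).
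\]
Let $K_0:=\lfloor N/(32\log B)\rfloor$ and $K:=K_0\wedge p$. Then $\e\ge\Delta^\gamma/8$. For $\e<1/8$ this forces $K<p$, so $p\ge K_0(8\e)^{-1/\gamma}$.

(ii) Take all $\xi_k=-1$. P-DBMS stops at most $K$ components before time $\Delta$. By \eqref{eq:regret} and the Cauchy--Schwarz inequality,
\[
\e\ge\frac1N\sum_k\E\big[\lambda^k_\Delta(1-\one_{\tau^*_k<\Delta})\big]\ge\Delta^\gamma\big(\sqrt{2/\pi}-\sqrt{K/N}\big).
\]
We conclude as in (i), with $K_0:=\lfloor N/4\rfloor$.
\end{proof}

\begin{remark}
The exponent in \cite[Proposition 4.6]{LT} is therefore optimal, and under Assumption~\ref{ass} the best constant is of order $N^\gamma$. The examples in {\rm(ii)} are symmetric, so the dimension-free constant of \cite[Remark 4.4]{LT} does not carry over to P-DBMS.
\end{remark}

\subsection{Adaptive search}

A greedy or local search chooses each candidate after seeing the values of the previous ones. Its candidates depend on the rewards, so Lemma~\ref{lem:list} no longer applies. The following model covers such rules, as well as recursions that pass side information from one stage to the next.

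An \emph{adaptive recursion} of depth $D$, width $B$ and precision $\eta\in(0,1]$ computes functions $v_D,\dots,v_0$. They are defined on arbitrary measurable spaces and take values in $[-1,1]^\nu$, for an arbitrary integer $\nu$. Each stage has two steps.
\begin{enumerate}
\item The regression returns any measurable $u_s$ with $\sup|u_s-P_sv_{s+1}|_\infty\le\eta$, where $P_s$ is a Markov kernel. We set $u_D:=0$.
\item The value $v_s(z)$ is determined by $z$ and the answers to at most $B$ queries. Each query is determined by $z$ and the previous answers. The query $(y,t,x)$ returns $u_s(y)$, $g(x)$ and all the $c_k(t,x)$.
\end{enumerate}
The kernels and the rules in the second step are measurable and do not depend on the rewards. The output is the first coordinate of $v_0(z_0)$, at a fixed point $z_0$.

The recursion is \emph{$\e$-accurate} if its output is within $\e$ of $V_0$ for all permitted regressions and all nonnegative rewards with $\max_k\sup c_k+\sup g\le1$. It is \emph{synchronous} if the queries of stage $s$ have $t\ge s/D$.

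The proof below combines the hidden bumps of black-box optimization \cite{NY} with the adversary argument used for statistical queries \cite{Kea}.

\begin{theorem}\label{thm:adaptive}
Under Assumption~\ref{ass}, consider an $\e$-accurate adaptive recursion in the Brownian case, with $\e\le\e_0$.\\
{\rm(i)} We have $D+1\ge(1-o(1))\dfrac{N\log(1/\e)}{\log(2B/\eta)}$.\\[2pt]
{\rm(ii)} If the recursion is synchronous, $\beta\le1/2$ and $N\ge2$, then $D\ge C^{-1}\e^{-2}\Big(\dfrac N{2\log(2B/\eta)}-1\Big)$.
\end{theorem}

\begin{proof}
Consider rewards depending on a random parameter $\xi$, with the following properties: $V_0>2\e$ for every $\xi$; at any fixed $(t,x)$, the probability that some reward is nonzero is at most $q$; and the queries of stages $s\ge K$ see only zero rewards. We claim that
\begin{equation}\label{eq:hide}
K\log(2B/\eta)\ge\log(1/q).
\end{equation}

Let $(u^0_s,v^0_s)$ be the run with zero rewards and exact regressions. For the rewards $\xi$, choose $u_s:=u_s^0$ wherever $|P_sv_{s+1}-u^0_s|_\infty\le\eta$, and $u_s:=P_sv_{s+1}$ elsewhere. This regression is permitted. Put $q_s:=\sup_z\P(v_s(z)\ne v^0_s(z))$ and $q_{D+1}:=0$. Then $q_K=0$.

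We have $|P_sv_{s+1}-u_s^0|_\infty\le2P_s\one\{v_{s+1}\ne v^0_{s+1}\}$. Fubini's theorem and Markov's inequality give $\P(u_s(y)\ne u^0_s(y))\le2q_{s+1}/\eta$ for every $y$. The queries made at $z$ in the zero run do not depend on $\xi$. If they all receive the same answers as in that run, then $v_s(z)=v_s^0(z)$. Hence $q_s\le B(q+2q_{s+1}/\eta)$, and
\[
q_0\le Bq\sum_{j<K}(2B/\eta)^j\le q(2B/\eta)^K .
\]
Accuracy forces the output to differ from that of the zero run for every $\xi$. Thus $q_0=1$, which proves \eqref{eq:hide}.

We now construct the rewards. For $M\le N$ and $\alpha,\ell>0$, let $\xi$ be uniform on $[0,\ell]^M$ and
\[
\Phi(x):=\Big(\alpha-\frac1N\sum_{k\le M}\operatorname{dist}(x_k-\xi_k,\ell\mathbb Z)\Big)_+ .
\]
This function is $1$-Lipschitz for $\|\cdot\|$. For fixed $x$, the distances are i.i.d.\ uniform on $[0,\ell/2]$. By the formula for the volume of a simplex,
\begin{equation}\label{eq:rare}
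\P(\Phi(x)\ne0)\le\frac{(2\alpha N/\ell)^M}{M!}\le\Big(\frac{2e\alpha N}{\ell M}\Big)^M .
\end{equation}
From any starting point, Brownian motion hits $\xi_k+\ell\mathbb Z$ in mean time at most $\ell^2/4$. By the Markov property, it fails to do so by time $t$ with probability at most $2^{-\lfloor2t/\ell^2\rfloor}$. Stop each of the first $M$ components at its hitting time, or at $t$ if that comes first. Then, for every $\xi$,
\begin{equation}\label{eq:reach}
\E\Phi(X_t)\ge\alpha-\tfrac\ell2\,2^{-\lfloor2t/\ell^2\rfloor}.
\end{equation}

(i) Take $c=0$ and $g=\Phi$, with $M=N$, $\alpha=3\e$ and $\ell=1/\log(1/\e)$. For small $\e$, \eqref{eq:reach} with $t=1$ gives $V_0>2\e$. Apply \eqref{eq:hide} with $K=D+1$ and $q=(6e\e\log(1/\e))^N$.

(ii) Take $M=\lceil N/2\rceil$, $\alpha=7\e$, $\ell=4e^2\alpha$ and $t_*=4\ell^2$, so that $2t_*\le1$ for small $\e$. Let $g=0$ and
\[
c_k(t,x):=\Phi(x)\wedge\sqrt{(2t_*-t)_+}.
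\]
These rewards satisfy Assumption~\ref{ass}, since $\beta\le1/2$, and $c_k(t_*,\cdot)=\Phi$. Treat the first $M$ components as in \eqref{eq:reach} with $t=t_*$. Stop the others, of which there are at least $N/3$, at time $t_*$. This gives $V_0\ge\frac\alpha3(1-e^2/128)>2\e$. By \eqref{eq:rare}, we may take $q=e^{-N/2}$. The rewards vanish for $t\ge2t_*$, so \eqref{eq:hide} applies with $K=\lceil2t_*D\rceil\le C\e^2D+1$.
\end{proof}

\begin{remark}
Regression errors of size $\eta$ change the output of \eqref{eq:reg}--\eqref{eq:max} by at most $D\eta$. If $B\ge\max(N,1/\e)$, the schemes constructed above thus need only $\eta=B^{-C}$. At this precision, {\rm(i)} shows that adaptive search cannot improve the order of $H$. If moreover $\beta=1/2$ and $N\ge C\log B$, then {\rm(ii)} shows that it cannot improve the order in Theorem~\ref{thm:sync}{\rm(i)}. We do not determine the optimal constant for adaptive recursions, nor their optimal synchronous depth when $\beta\ne1/2$.
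\end{remark}

\appendix
\section{Technical results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
Let $X$ be controlled by $\tau$, and let $Y$ be the continuously interpolated Euler scheme controlled by $\hat\tau$. Write $\underline s$ for the largest grid point not exceeding $s$.

Put $\Gamma_k:=1+\sup_t|X^k_t|+\sup_t\|X_t\|$. Along $X$, the coefficients of component $k$ are bounded by $C\Gamma_k$. Doob's inequality and Gronwall's lemma, applied after averaging over $k$, give $\frac1N\sum_k\E\Gamma_k^2\le C$. By Itô's isometry, any stopping times $\zeta\le\zeta'\le(\zeta+\Delta)\wedge1$ then satisfy
\begin{equation}\label{eq:incr}
\E\|X_{\zeta'}-X_\zeta\|^2\le C\Delta .
\end{equation}
For $\phi\in\{b_k,\sigma_k,\sigma_0\}$, we have
\[
\big|\one_{s\le\tau_k}\phi(s,X_s)-\one_{s\le\hat\tau_k}\phi(\underline s,Y_{\underline s})\big|\le C\big(\Gamma_k\one_{\tau_k<s\le\hat\tau_k}+h^\beta+|X^k_s-Y^k_{\underline s}|+\|X_s-Y_{\underline s}\|\big).
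\]
The square of the first term has time integral at most $\Delta\Gamma_k^2$. Let $f(t):=\frac1N\sum_k\E\sup_{s\le t}|X^k_s-Y^k_s|^2$. By \eqref{eq:incr}, $\E\|X_s-Y_{\underline s}\|^2\le C\Delta+2f(s)$. Doob's inequality therefore gives
\[
f(t)\le C\Big(\Delta+h^{2\beta}+\int_0^tf(s)\,ds\Big),
\]
so that $f(1)\le C\Delta^{2\gamma}$. This controls the terminal reward. Since $X^k_{\tau_k}=X^k_{\hat\tau_k}$, we also have
\[
|c_k(\tau_k,X_{\tau_k})-c_k(\hat\tau_k,Y_{\hat\tau_k})|\le L\Big(\Delta^\beta+\|X_{\tau_k}-X_{\hat\tau_k}\|+\sup_t\|X_t-Y_t\|+\sup_t|X^k_t-Y^k_t|\Big).
\]
Taking expectations, averaging over $k$ and using \eqref{eq:incr} proves the first claim. For the second, round any $\tau$ up to the grid to get $V_0\le V_0^h+Ch^\gamma$, and take $\tau=\hat\tau$ to get $V_0^h\le V_0+Ch^\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basket}]
Let $S_t:=\sum_kW^k_{t\wedge\tau_k}$. Its quadratic variation is $A_t:=\sum_kt\wedge\tau_k\le d$. By Itô's formula, $Y:=e^{A/2}\cos S$ is a bounded martingale with $Y_0=1$. Hence
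\begin{equation}\label{eq:split}
e^{d/2}\cR=\E\big[(e^{(d-A_1)/2}-1)|Y_1|\big]+\E\big[|Y_1|-Y_1\big],
\end{equation}
and both terms are nonnegative. If all $\tau_k$ equal $\rho\wedge1$, then $Y_1\ge0$, and either $Y_1=0$ or $A_1=d$. Both terms then vanish.

Put $\tau_-:=\min_k\tau_k$, $\tau_+:=\max_k\tau_k$, $\zeta:=\rho\wedge\tau_-$ and $E:=\{\zeta\le1/2\}\in\cF_\zeta$. On $\{\tau_-\le1/2\}$ we have $d-A_1\ge1/2$. The first term of \eqref{eq:split} is thus at least $\frac14\E[|Y_1|\one_{\tau_-\le1/2}]$.

On $\{\rho\le\tau_-\}\in\cF_\zeta$ we have $Y_\zeta=0$, so $\E[Y_1\one_{\rho\le\tau_-}]=0$. The second term is thus at least $\E[|Y_1|\one_{\rho\le\tau_-}]$. These two events cover $E$, which gives
\begin{equation}\label{eq:small}
\E[|Y_1|\one_E]\le4e^{d/2}\cR .
\end{equation}

Let $r:=\theta\sqrt\delta$ and $\zeta':=\inf\{t\ge\zeta:|\cos S_t|\ge r\}\wedge1$, and put $E':=E\cap\{|\cos S_{\zeta'}|<r\}$. On $E'$, we have $\zeta'=1$ and $|\cos S|<r$ throughout $[\zeta,1]$. We bound the probabilities of three events.

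First, $|Y|$ is a submartingale and $|Y|\ge|\cos S|$. By \eqref{eq:small},
\[
\P(E\setminus E')\le\frac1r\E[|Y_{\zeta'}|\one_E]\le\frac{4e^{d/2}\cR}r .
\]

Second, the connected components of $\{|\cos|<r\}$ have length $2\arcsin r\le\pi r$. Hence $\E[A_{\zeta'}-A_\zeta]=\E(S_{\zeta'}-S_\zeta)^2\le\pi^2r^2$. On $E'$, we have $A_{\zeta'}-A_\zeta\ge\tau_+-\zeta$. Therefore
\[
\P(E',\ \tau_+>\zeta+\delta)\le\min(1,\pi^2\theta^2)\le\pi\theta .
\]

Third, the unstopped sum $\sum_kW^k$ equals $S$ at time $\zeta$, and it lies in $[-\pi/2,\pi/2]$ at that time. On $\{|\cos S_\zeta|<r\}\in\cF_\zeta$, it is within $\pi r/2$ of an endpoint. This event contains $E'$. The strong Markov property and the reflection principle give
\[
\P(E',\ \rho>\zeta+\delta)\le\P\big(\sqrt d\,|W^1_\delta|\le\pi r/2\big)\le2\theta .
\]

On $E$, outside these three events, $\rho$ and all the $\tau_k$ lie in $[\zeta,\zeta+\delta]$. Since $\{\rho\le1/2\}\subset E$ and $\pi+2\le6$, the lemma follows.
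\end{proof}

\end{document}
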